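# One Hole at a Time: A Short Proof of the Distributional Learnability of IO Context-Free Tree Grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

Yoshinaka gave a primal and a dual algorithm that identify two subclasses of IO context-free tree grammars in the limit from positive data and membership queries. We prove both results, with their bounds on update time and on the number of examples, by one short argument. Its basis is that a rule with all but one of its holes filled acts as an ordinary environment, however much the fillers copy.

## 1 Introduction

A distributional learner cuts its examples into constituents and contexts, and builds a grammar by observing which of them fit together (Clark and Eyraud, 2007; Clark, 2010). It is *primal* if its nonterminals are sets of constituents and *dual* if they are sets of contexts (Yoshinaka, 2011). For grammars that copy, such as IO context-free tree grammars (IO-CFTGs; Engelfriet and Schmidt, 1977), one example can be cut in exponentially many ways. Yoshinaka (2012b) therefore let the learner see only pieces that copy a bounded number of times. He assumed *fiducial* properties, which say that these pieces suffice for testing rules. His Propositions 17 and 26 state that the resulting primal and dual learners succeed.

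Later work on nonlinear tree grammars addresses other classes, in which the grammars are restricted so that extracting the pieces becomes tractable (Clark et al., 2016; Kanazawa and Yoshinaka, 2016). Yoshinaka (2015) gives a uniform view of distributional learners across formalisms. For the two classes defined by fiducial properties, we know of no proof other than the original one. It takes thirteen statements for the primal learner, among them a lemma on nested copying that is proved for a special case. Eight parallel statements for the dual learner are given without proofs.

This paper proves both results in full, for the same algorithms, in seven statements. Two things make this possible.

- **The two learners need only one proof.** We attach to each nonterminal both a set of constituents and a set of contexts. The two rule tests then become one formula, and the four defining properties become two equivalences, (2) and (3) below, which read the same for both learners.
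- **Nested copying need not be analysed.** Lemma 1 reduces a question about a rule to a question about one environment. The lemma on nested copying becomes a repeated application of its trivial one-hole case. Soundness and completeness become two applications of one congruence, to (2) and to (3) respectively.

Several ingredients are inherited. Yoshinaka (2012b) uses the content of our Lemma 1 tacitly in his Lemma 12. Replacing surplus variables by their values, counting pieces by their positions, and the parser also come from that paper. A learner combining primal and dual nonterminals for string grammars appears in Yoshinaka (2012a). Proving soundness through closed sets that satisfy the rules follows Leiß (2014) and Kanazawa and Yoshinaka (2017), and the final convergence argument is the usual one in this literature.

## 2 Preliminaries

Let $\mathbb T_\Sigma$ be the set of trees over a ranked alphabet $\Sigma$. We write $|t|$ for the number of nodes of $t$, and $\|D\|=\sum_{t\in D}|t|$.

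A *stub* of rank $m$ is a tree $u$ over $\Sigma$ and the leaf variables $x_1,\dots,x_m$ that contains every $x_j$. It is *$p$-copying* if no $x_j$ occurs more than $p$ times, and *linear* if it is 1-copying. Substituting trees $\vec t=(t_1,\dots,t_m)$ for the variables gives $u(\vec t\,)$.

An *environment* of rank $m$ is a tree $e=c(y(\vec t\,))$, where $c$ is a stub of rank 1, $y$ is a variable of rank $m$, and $t_1,\dots,t_m\in\mathbb T_\Sigma$. It is $p$-copying if $c$ is. For a stub $u$ of rank $m$ we put
$$e\odot u=c(u(\vec t\,)).$$

A *skeleton* is a stub $s$ over $\Sigma\cup\{y_1,\dots,y_n\}$ in which each of the ranked variables $y_i$, its *holes*, occurs exactly once. The stub $s[u_1,\dots,u_n]$ is computed bottom-up by replacing each $y_i(\vec w)$ with $u_i(\vec w)$. Ranks are always assumed to match, and both operations extend elementwise to sets.

Fix a language $L_*\subseteq\mathbb T_\Sigma$. We say that $e$ *accepts* $u$ if $e\odot u\in L_*$, and likewise for sets. For a set $U$ of stubs and a set $E$ of environments, each of one rank, let
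$$U^{\rhd}=\{\,e\mid e\odot U\subseteq L_*\,\},\qquad E^{\lhd}=\{\,u\mid E\odot u\subseteq L_*\,\}.$$
Write $U\sim V$ if $U^{\rhd}=V^{\rhd}$, that is, if the same environments accept $U$ and $V$. As for any pair of polar maps, $U^{\rhd\lhd\rhd}=U^{\rhd}$, so $U^{\rhd\lhd}\sim U$.

**Lemma 1.** *Fix an environment $e$, a skeleton $s$, an index $i$, and stubs $u_j$ for $j\ne i$. There is an environment $e_i$ such that*
$$e\odot s[u_1,\dots,u_n]=e_i\odot u_i\quad\text{for every }u_i .$$

*Proof.* Let $e=c(y(\vec t\,))$. The tree $s(\vec t\,)$ contains $y_i$ once, so it has the form $d(y_i(\vec w))$, where $d$ and $\vec w$ do not contain $y_i$. Fill the other holes. Then $\vec w$ becomes a tuple $\vec w'$ of trees over $\Sigma$. Since no $u_j$ discards an argument, $d$ becomes a stub $d'$ of rank 1. Hence $e\odot s[u_1,\dots,u_n]=c(d'(u_i(\vec w')))$, and we take $e_i=c(d'(y(\vec w')))$. $\square$

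**Corollary 2.**

(a) *If $U_i\sim V_i$ for all $i$, then $s[U_1,\dots,U_n]\sim s[V_1,\dots,V_n]$.*

(b) *For all $e,s,u_1,\dots,u_n$ there are linear stubs $v_1,\dots,v_n$ with $e\odot s[v_1,\dots,v_n]=e\odot s[u_1,\dots,u_n]$.*

*Proof.* In both parts we change one hole at a time, say the $i$th, and use the environment $e_i$ of Lemma 1.

(a) For every $e$ and every choice of the other fillers, $e_i$ accepts $U_i$ if and only if it accepts $V_i$.

(b) Write $e_i=c(y(\vec t\,))$. In $u_i$, keep one occurrence of each $x_j$ and replace the others by $t_j$. The result $v_i$ is linear, and $v_i(\vec t\,)=u_i(\vec t\,)$. $\square$

From now on, integers $p,k\ge1$ and $q,r\ge0$ are fixed, and polynomials may depend on them. Let $\mathbb S$ and $\mathbb E$ be the sets of $p$-copying stubs and $p$-copying environments of rank at most $r$. For $D\subseteq\mathbb T_\Sigma$, define
$$
\begin{aligned}
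\mathrm{Sub}(D)&=\{\,u\in\mathbb S\mid e\odot u\in D\text{ for some environment }e\,\},\\
\mathrm{Env}(D)&=\{\,e\in\mathbb E\mid e\odot u\in D\text{ for some stub }u\,\}.
\end{aligned}
$$
Let $\mathrm{Skel}(D)$ consist of the skeletons $s$ with at most $q$ holes, each of rank at most $r$, such that $s[v_1,\dots,v_n]\in\mathrm{Sub}(D)$ for some linear stubs $v_i$.

**Lemma 3.** *For finite $D$, the sets $\mathrm{Sub}(D)$, $\mathrm{Env}(D)$ and $\mathrm{Skel}(D)$ are computable in time polynomial in $\|D\|$.*

*Proof.* A *cut* of a tree $w$ replaces one occurrence of a subtree $v(w_1,\dots,w_m)$ by $z(w_1,\dots,w_m)$, where $v$ is a linear stub over $\Sigma$ of rank $m\le r$ and $z$ is a variable. Given $z$, a cut is determined by $m+1$ nodes of $w$, and it adds at most one node. So all sequences of boundedly many cuts can be listed in polynomial time. Keep the sequences in which each variable always replaces the same stub. These are exactly the ways of undoing a substitution of linear stubs, one occurrence at a time.

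Now $\mathrm{Sub}(D)$ consists of the members of $\mathbb S$ so obtained from subtrees of trees in $D$, by at most $pr$ cuts with variables $x_j$. In the definition of $\mathrm{Env}(D)$ we may take $u$ linear, by Corollary 2(b) with $s=y_1(x_1,\dots,x_m)$. Thus $\mathrm{Env}(D)$ consists of the members of $\mathbb E$ so obtained from $D$, by at most $p$ cuts with $y$. Finally, $\mathrm{Skel}(D)$ consists of the skeletons so obtained from $\mathrm{Sub}(D)$, by at most $q$ cuts with variables $y_i$. $\square$

An *IO-CFTG* $G=\langle\Sigma,N,P,I\rangle$ has a finite ranked set $N$ of nonterminals, a set $I\subseteq N$ of initial symbols of rank 0, and a finite set $P$ of rules $A_0\to s[A_1,\dots,A_n]$ with $s$ a skeleton. As in Yoshinaka (2012b), grammars are thus non-deleting. The languages $\mathcal L(G,A)$ are the least sets of stubs such that, for every rule,
$$s[\mathcal L(G,A_1),\dots,\mathcal L(G,A_n)]\subseteq\mathcal L(G,A_0).$$
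We put $\mathcal L(G)=\bigcup_{A\in I}\mathcal L(G,A)$. A grammar belongs to $\mathbb G(p,q,r)$ if its nonterminals have rank at most $r$ and its skeletons are $p$-copying with at most $q$ holes.

**Proposition 4.** *Given $G\in\mathbb G(p,q,r)$ and a tree $t$, one can decide in polynomial time whether $t\in\mathcal L(G)$.*

*Proof.* An *item* is a triple $(A,\vec t,t_0)$ whose arguments $\vec t$ and value $t_0$ are subtrees of $t$. It is *true* if $u(\vec t\,)=t_0$ for some $u\in\mathcal L(G,A)$. It suffices to find all true items.

Start from an empty table and apply the following step in all possible ways until nothing changes. Choose a rule $A_0\to s[A_1,\dots,A_n]$, subtrees $\vec t$ of $t$, and a tabulated item for $A_i$ for each $i=1,\dots,n$. Evaluate $s(\vec t\,)$ bottom-up, letting $y_i$ map the arguments of the $i$th item to its value and be undefined elsewhere. If the result is a subtree $t_0$ of $t$, add $(A_0,\vec t,t_0)$.

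Every added item is true, since witnesses $u_i$ for the chosen items give the witness $s[u_1,\dots,u_n]$. Conversely, the evaluation of $s[u_1,\dots,u_n](\vec t\,)=t_0$ applies each $u_i$ once. Nothing is discarded, so the arguments and value of that application are subtrees of $t_0$. By induction on derivations, every true item is added. There are $O(|N||t|^{r+1})$ items, and each pass tries at most $|P||t|^{r+q(r+1)}$ choices. $\square$

## 3 Learning IO-CFTGs

A learner reads an enumeration $t_1,t_2,\dots$ of a nonempty target language $L_*$, possibly with repetitions. After each example it may ask membership queries about $L_*$, and then it outputs a grammar. It *identifies $L_*$ in the limit* if, on every enumeration, its outputs are eventually one fixed grammar generating $L_*$.

### 3.1 Primal and dual properties

Call a subset of $\mathbb S$ or of $\mathbb E$ *small* if it has between 1 and $k$ elements, all of one rank. Section 4 explains why the empty set has to be excluded.

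**Definition 5** (Yoshinaka, 2012b)**.** Let $G_*\in\mathbb G(p,q,r)$ generate $L_*$, and write $L_A=\mathcal L(G_*,A)$.

The grammar $G_*$ belongs to $\mathbb P(p,q,r,k)$ if it has the following two properties.

- *Kernel property:* every nonterminal $A$ has a small $S\subseteq\mathbb S$ with $S^{\rhd\lhd}=L_A^{\rhd\lhd}$.
- *Fiducial environment property:* $(S^{\rhd}\cap\mathbb E)^{\lhd}=S^{\rhd\lhd}$ for every small $S\subseteq\mathbb S$.

It belongs to $\mathbb D(p,q,r,k)$ if it has the following two.

- *Environment property:* every nonterminal $A$ has a small $E\subseteq\mathbb E$ with $E^{\lhd\rhd}=L_A^{\rhd}$.
- *Fiducial stub property:* $(E^{\lhd}\cap\mathbb S)^{\rhd}=E^{\lhd\rhd}$ for every small $E\subseteq\mathbb E$.

We treat the two cases together. In the primal case, $G_*\in\mathbb P(p,q,r,k)$ and $\alpha$ ranges over small sets of stubs. In the dual case, $G_*\in\mathbb D(p,q,r,k)$ and $\alpha$ ranges over small sets of environments. Each $\alpha$ is given two sides:

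| | primal | dual |
|---|---|---|
| $S_\alpha$ | $\alpha$ | $\alpha^{\lhd}\cap\mathbb S$ |
| $E_\alpha$ | $\alpha^{\rhd}\cap\mathbb E$ | $\alpha$ |

In both cases, by definition,
$$E_\alpha\odot S_\alpha\subseteq L_* .\tag{1}$$

Either fiducial property gives
$$S_\alpha\sim E_\alpha^{\lhd}.\tag{2}$$
In the primal case this holds because $E_\alpha^{\lhd}=\alpha^{\rhd\lhd}\sim\alpha$. In the dual case it is the fiducial stub property itself.

Finally, every nonterminal $A$ of $G_*$ has a small set $\hat A$ with
$$S_{\hat A}\sim L_A .\tag{3}$$
In the primal case this is the kernel property. In the dual case the environment property says $E_{\hat A}^{\lhd}\sim L_A$, and (2) applies. We shall use Definition 5 only through (2) and (3).

### 3.2 Primal and dual learners

For finite sets $H\subseteq D\subseteq L_*$, the conjecture $\mathcal G(H,D)$ has the following nonterminals.

| | primal | dual |
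|---|---|---|
| nonterminals $\alpha$ | small subsets of $\mathrm{Sub}(H)$ | small subsets of $\mathrm{Env}(H)$ |
| initial symbols | those with $\alpha\subseteq L_*$ | $\{y\}$, of rank 0 |

A *candidate* is a rule $\alpha_0\to s[\alpha_1,\dots,\alpha_n]$ over these nonterminals with $s\in\mathrm{Skel}(H)$. The rules of $\mathcal G(H,D)$ are the candidates that pass the test
$$
\bigl(E_{\alpha_0}\cap\mathrm{Env}(D)\bigr)\odot s\bigl[S_{\alpha_1}\cap\mathrm{Sub}(D),\dots,S_{\alpha_n}\cap\mathrm{Sub}(D)\bigr]\subseteq L_* .\tag{4}
$$

**Algorithm 1.** Start with $D=H=\varnothing$ and the empty grammar $\hat G$. On each example $t$:

1. Add $t$ to $D$.
2. If $D\not\subseteq\mathcal L(\hat G)$, *reset* $H:=D$.
3. Set $\hat G:=\mathcal G(H,D)$ and output it.

These are the two learners of Yoshinaka (2012b). His primal learner stores $T=\mathrm{Sub}(H)$ and $F=\mathrm{Env}(D)$, and (4) is its test
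$$(\alpha_0^{\rhd}\cap F)\odot s[\alpha_1,\dots,\alpha_n]\subseteq L_* .$$
His dual learner stores $H$, $F=\mathrm{Env}(H)$ and $T=\mathrm{Sub}(D)$, and (4) is its test
$$\alpha_0\odot s[\alpha_1^{\lhd}\cap T,\dots,\alpha_n^{\lhd}\cap T]\subseteq L_* .$$

Call a candidate *valid* if
$$E_{\alpha_0}\odot s[S_{\alpha_1},\dots,S_{\alpha_n}]\subseteq L_* .\tag{5}$$
A valid candidate passes (4) for every $D$.

**Lemma 6.** *For every finite $H\subseteq L_*$ there is a set $W_H\subseteq L_*$, of cardinality polynomial in $\|H\|$, with the following property. Whenever $D\supseteq H\cup W_H$, the rules of $\mathcal G(H,D)$ are exactly the valid candidates, and $\mathcal L(\mathcal G(H,D))\subseteq L_*$.*

*Proof.* Every nonterminal $\alpha$ has $S_\alpha\subseteq\mathrm{Sub}(L_*)$ and $E_\alpha\subseteq\mathrm{Env}(L_*)$. Indeed, one side is $\alpha$ itself, which was extracted from $H$. For the other side, use (1) and $\alpha\neq\varnothing$.

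An invalid candidate violates (5) at one environment and $n\le q$ stubs. For each of these, put into $W_H$ a tree of $L_*$ from which it can be extracted. The candidate then fails (4) whenever $W_H\subseteq D$. This takes at most $q+1$ trees per candidate, and by Lemma 3 there are polynomially many candidates.

For a valid candidate, (2) and Corollary 2(a) turn (5) into
$$s[E_{\alpha_1}^{\lhd},\dots,E_{\alpha_n}^{\lhd}]\subseteq E_{\alpha_0}^{\lhd}.$$
The languages of a grammar are the least sets closed under its rules, so $\mathcal L(\mathcal G(H,D),\alpha)\subseteq E_\alpha^{\lhd}$ for all $\alpha$. If $\alpha$ is initial, then $y\in E_\alpha$, and hence $E_\alpha^{\lhd}\subseteq L_*$. $\square$

**Lemma 7.** *There is a set $W\subseteq L_*$, of cardinality linear in the size of $G_*$, such that $L_*\subseteq\mathcal L(\mathcal G(H,D))$ whenever $W\subseteq H\subseteq D$.*

*Proof.* We first arrange that $\hat A$ qualifies as an initial symbol whenever $A$ is initial. In the primal case this is automatic, since $y$ accepts $L_A$ and hence $\hat A$. In the dual case, make a fresh nonterminal the only initial symbol and give it a copy of each rule of the old ones. Its language is $L_*=\{y\}^{\lhd}$, so by (2) the set $\{y\}$ serves for it in (3).

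Delete the unproductive nonterminals and then the unreachable ones. This leaves the other languages $L_A$ unchanged. Choose $u_A\in L_A$ for every remaining $A$. There is also an environment $e_A$ accepting $L_A$. For initial $A$, take $y$. To pass from $A_0$ to $A_i$ along a rule $A_0\to s[A_1,\dots,A_n]$, apply Lemma 1 to $e_{A_0}$, $s$ and the stubs $u_{A_j}$.

Let $W$ consist of the following trees:

- for every $A$, the at most $k$ trees of $e_A\odot\hat A$ (primal) or of $\hat A\odot u_A$ (dual), which lie in $L_*$ by (1) and (3);
- for every rule $A_0\to s[A_1,\dots,A_n]$, the tree $e_{A_0}\odot s[u_{A_1},\dots,u_{A_n}]\in L_*$.

Suppose $W\subseteq H$. The trees of the first kind make every $\hat A$ a nonterminal of $\mathcal G(H,D)$. By Corollary 2(b), a tree of the second kind equals $e_{A_0}\odot s[v_1,\dots,v_n]$ with linear $v_i$. The stub $s[v_1,\dots,v_n]$ is $p$-copying because $s$ is, so $s\in\mathrm{Skel}(H)$. Thus $\hat A_0\to s[\hat A_1,\dots,\hat A_n]$ is a candidate.

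This candidate is valid. By (1) and (3), $E_{\hat A_0}$ accepts $L_{A_0}$, and by (3) and Corollary 2(a),
$$L_{A_0}\supseteq s[L_{A_1},\dots,L_{A_n}]\sim s[S_{\hat A_1},\dots,S_{\hat A_n}].$$
So $A\mapsto\hat A$ sends the rules and initial symbols of $G_*$ to rules and initial symbols of $\mathcal G(H,D)$. The inclusion follows. $\square$

**Theorem 8.** *For fixed $p,q,r,k$, the primal learner identifies the languages of $\mathbb P(p,q,r,k)$, and the dual learner those of $\mathbb D(p,q,r,k)$, in the limit from positive data and membership queries. Each update takes time polynomial in $\|D\|$. The conjecture generates $L_*$ whenever $W\subseteq H$ and $W_H\subseteq D$, for the sets of Lemmas 6 and 7.*

*Proof.* The last claim is immediate from the two lemmas.

Once $W$ has appeared, at most one more reset occurs, because by Lemma 7 every conjecture from that reset on generates all of $L_*$. So $H$ is eventually constant. Once $W_H$ has appeared for this final $H$, Lemma 6 shows that the conjecture is a fixed grammar $\hat G$ with $\mathcal L(\hat G)\subseteq L_*$. No further reset occurs, so $\hat G$ generates every example. Hence $\mathcal L(\hat G)=L_*$.

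By Lemma 3, the nonterminals and candidates can be listed in polynomial time. The initial symbols and the intersections in (4) are found with at most $k$ queries for each object tested. Test (4) takes at most $|\mathrm{Env}(D)|\,|\mathrm{Sub}(D)|^q$ further queries. These have polynomial size, since
$$|e\odot s[u_1,\dots,u_n]|\le|e|\,|s|\,|u_1|\cdots|u_n|$$
and $n\le q$. Step 2 takes polynomial time by Proposition 4. $\square$

## 4 Discussion

Theorem 8 contains Propositions 17 and 26 of Yoshinaka (2012b) and the time bounds of his Lemmas 10 and 19. The bounds on $|W_H|$ and $|W|$ correspond to his Lemmas 11 and 20 and to his Lemmas 14 and 23, respectively. As there, they concern the number of examples and not their sizes.

Two points in the original formulation deserve comment. First, the proof of his Lemma 15 takes a characterizing stub set of $A$ to be a subset of $L_A$, which the kernel property does not require. Our proof needs only (3), and so covers the property as defined.

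Second, the original text bounds characterizing sets and the learner's nonterminals by $k$ without saying that they are nonempty. The proof of his Lemma 11 relies on nonemptiness, and both learners fail without it. Take $\Sigma=\{a,f\}$, $p=q=k=1$, $r=0$, and the grammar with rules $A\to a$ and $A\to f(a)$. It belongs to both classes: $\{f(a)\}$ and $\{y\}$ characterize $A$, and nothing over this alphabet copies. Suppose that $\varnothing$ is admitted as a nonterminal and that the first example is $f(a)$. Then both learners keep the rules $\varnothing\to a$ and $\varnothing\to f(\varnothing)$ forever. The primal learner makes $\varnothing$ initial, and the dual learner keeps $\{y\}\to\varnothing$ because $\mathrm{Sub}(L_*)=L_*$. Both therefore generate $f(f(a))\notin L_*$.
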